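\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\F}{\mathscr F}
\newcommand{\PP}{\mathscr P}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\GG}{\mathscr G}
\newcommand{\M}{\mathscr M}
\newcommand{\Ex}{\mathcal E}
\newcommand{\ut}{\underline t}
\newcommand{\Var}{\overline{\operatorname{Var}}}

\title{Asymptotic equivalence of small variance diffusions and their Euler scheme: the critical regularity of the diffusion coefficient}
\author{Claude}
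\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a scalar diffusion with unknown Lipschitz drift and known diffusion coefficient $\e\sigma$. If $n\e\to\infty$ and $\sigma$ is regular enough, its path is asymptotically equivalent, in Le Cam's sense, to its values at $n$ equidistant times and to its Euler scheme. We determine how regular $\sigma$ has to be. The equivalence with the Euler scheme holds for all $\alpha$-H\"older coefficients if and only if $\alpha\ge1/3$. The discrete sample is asymptotically sufficient for all of them if and only if $\alpha\ge1/6$. For every $\alpha>1/12$ we also find the exact order of the number of steps needed for each of the two properties.
\end{abstract}

\section{Introduction}
The likelihood of a discretely observed diffusion is rarely explicit, and it is common to work with the likelihood of the Euler scheme instead. Le Cam's distance $\Delta$ measures the cost of this substitution over all decision problems with bounded loss. We study it for the small variance model
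\begin{equation}\label{eq:y}
dy_t=f(y_t)\,dt+\e\sigma(y_t)\,dW_t,\qquad t\in[0,1],\qquad y_0=0,
\end{equation}
where $f$ is an unknown Lipschitz function and $\e\to0$. The function $\sigma$ is known. Given $K>1$ and $\alpha\in(0,1]$, we assume that it belongs to the class $\Sigma_\alpha$ defined by
\[
K^{-1}\le\sigma(x)\le K,\qquad |\sigma(x)-\sigma(x')|\le K|x-x'|^\alpha,\qquad x,x'\in\R .
\]
Put $h=1/n$ and $t_i=ih$. We compare the path $(y_t)$, the sample $(y_{t_1},\dots,y_{t_n})$ and the Euler scheme
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_{i+1}=Z_i+hf(Z_i)+\e\sqrt h\,\sigma(Z_i)\xi_{i+1},\qquad 0\le i<n,
\end{equation}
in which the $\xi_i$ are independent $N(0,1)$ variables.

Milstein and Nussbaum \cite{MN} proved that the three experiments are asymptotically equivalent when $\sigma$ is constant and $n\e\to\infty$. Mariucci \cite{Ma} treated nonconstant $\sigma$ under two different hypotheses: $\sigma$ is Lipschitz in her comparison with the Euler scheme, and $\sigma'$ is Lipschitz too in her sufficiency theorem. Since $\sigma$ is known and is used by all three models, one may ask whether its regularity matters at all, and whether sufficiency really demands more of it.

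We show that regularity does matter, and that the order of the two requirements is the opposite one. The critical H\"older exponent is $1/3$ for the Euler scheme and $1/6$ for sufficiency. Between these values the sample retains asymptotically all the information in the path, while the Euler scheme can be at the largest possible distance from both.

For the positive results we run each model on the clock $\int\sigma^{-2}dt$, which measures information about the drift. This leads to a single reference model with additive noise and Lipschitz drift. The clocks of different models do not agree closely enough, so we correct them by a feedback rule based on a running estimate of $f$. For the negative results we use a decision problem whose value detects small changes in the observed information.

Section 2 reviews earlier work. The theorems are stated and discussed in Section 3 and proved in Section 4. The facts that we need about $\Delta$ are collected in the Appendix.

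\section{Existing literature}
Three papers are particularly close to ours.
\begin{itemize}
\item \emph{Milstein and Nussbaum} \cite{MN} take $\sigma\equiv1$ and the drift class $\F_M$ defined below. They bound the distance between the path and the Euler scheme by $O((n\e)^{-1}+n^{-1/2})$, and they obtain the asymptotic sufficiency of the sample.
\item \emph{Genon-Catalot and Lar\'edo} \cite{GL} take $\e=1$, a bounded drift and a possibly growing horizon. Their $\sigma$ has two bounded derivatives. They reach the Euler scheme through the time change $\int\sigma^2dt$, and the sample through the transformation $\int dx/\sigma$.
\item \emph{Mariucci} \cite{Ma} adapts these two transformations to \eqref{eq:y}. Her first theorem gives the equivalence with \eqref{eq:Z} for $\sigma\in\Sigma_1$ and $n\e\to\infty$. Her sufficiency theorem also assumes that $\sigma'$ and $f/\sigma$ are Lipschitz. It is stated without a relation between $n$ and $\e$; we shall see that one is needed when $\e\to0$, even for constant $\sigma$.
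\end{itemize}
The two transformations put $\sigma^{-2}$ and $\sigma'$, respectively, into the drift, and this is the origin of the regularity assumptions. We know of no equivalence result for \eqref{eq:y} with a non-Lipschitz $\sigma$, and of no lower bound on the regularity required.

Other equivalences for drift estimation, with constant diffusion coefficient, are proved in \cite{GLN,DR}. H\"older conditions on the volatility occur in \cite{Re}, where it is the unknown parameter. For the weak error of the Euler scheme with H\"older coefficients see \cite{KM}; such estimates concern fixed marginals and do not control $\Delta$.

Several of our tools have known antecedents. Localization by a preliminary estimator goes back to \cite{LC,Nu}. Grama and Neumann \cite{GN} coupled likelihoods by embedding scores in a Brownian motion. The dyadic conditioning in Lemma \ref{lem:av} is in the spirit of stochastic sewing \cite{Le,BDG}. Lower bounds by comparison of Bayes risks under product priors were developed in \cite{BZ,RS}.

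\section{Main results}
Fix $M\ge1$ and let
\[
\F_M=\{f:\R\to\R:\ |f(0)|\le M,\ |f(x)-f(x')|\le M|x-x'|\text{ for all }x,x'\}.
\]
For $f\in\F_M$ and $\sigma\in\Sigma_\alpha$, equation \eqref{eq:y} has a weak solution, unique in law \cite{SV}. We never use strong solutions, which need not exist for $\alpha<1/2$ \cite{Ba}. Denote by $\PP$, $\QQ$ and $\ZZ$ the experiments with parameter $f\in\F_M$ generated by the path, the sample and the Euler scheme. All limits are taken along a sequence of pairs $(\e,n)$ with $\e\to0$ and $n\to\infty$. We normalize $\Delta$ so that $\Delta\le1$. Set
\[
\gamma_Z(\alpha)=\begin{cases}
1,&\frac13\le\alpha\le1,\\[2pt]
\frac1{3\alpha},&\frac14\le\alpha\le\frac13,\\[2pt]
\frac5{3(1+\alpha)},&\frac19\le\alpha\le\frac14,\\[2pt]
\frac1{6\alpha},&\frac1{12}<\alpha\le\frac19,
\end{cases}
\qquad\qquad
\gamma_Q(\alpha)=\begin{cases}
1,&\frac16\le\alpha\le1,\\[2pt]
\frac1{6\alpha},&\frac1{12}<\alpha\le\frac16 .
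\end{cases}
\]

\begin{theorem}\label{th:Z}
Let $1/12<\alpha\le1$.
\begin{enumerate}[(i)]
\item If $n\e^{\gamma_Z(\alpha)}\to\infty$, then $\sup_{\sigma\in\Sigma_\alpha}\Delta(\PP,\ZZ)\to0$.
\item If $n\e^{\gamma_Z(\alpha)}\to0$, there is a fixed $\sigma\in\Sigma_\alpha$ for which $\limsup\Delta(\PP,\ZZ)=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:Q}
Let $1/12<\alpha\le1$.
\begin{enumerate}[(i)]
\item If $n\e^{\gamma_Q(\alpha)}\to\infty$, then $\sup_{\sigma\in\Sigma_\alpha}\Delta(\PP,\QQ)\to0$.
\item If $n\e^{\gamma_Q(\alpha)}\to0$, there is a fixed $\sigma\in\Sigma_\alpha$ for which $\limsup\Delta(\PP,\QQ)=1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\alpha\le1$. The condition $n\e\to\infty$ implies $\Delta(\PP,\ZZ)\to0$ for every $\sigma\in\Sigma_\alpha$ if and only if $\alpha\ge1/3$. The same holds for $\Delta(\QQ,\ZZ)$. It implies $\Delta(\PP,\QQ)\to0$ for every $\sigma\in\Sigma_\alpha$ if and only if $\alpha\ge1/6$.
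\end{corollary}

\subsection{Discussion}
Here is an informal explanation of the exponents. At noise level $\e$, a Lipschitz drift has about $k=\e^{-2/3}$ effective parameters, one for each time window of length $\e^{2/3}$. A relative change of the information in every window becomes visible to $\Delta$ when it reaches $k^{-1/2}=\e^{1/3}$; compare \cite{Mam,RS}.

The Euler scheme reads $\sigma$ only at the points $Z_i$. If $\sigma$ oscillates with a wavelength equal to one step, the scheme meets it repeatedly at the same phase, and the information changes by $h^\alpha$. The score of the true sample is instead an orthogonal projection of the score of the path, so its loss of information is of the second order, $h^{2\alpha}$. For $h$ close to $\e$, this gives $1/3$ and $1/6$. When $h\ll\e^{4/3}$, the noise changes the phase within a window and reduces the first order effect by the factor $h\e^{-4/3}$. This produces the third branch of $\gamma_Z$.

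Corollary \ref{cor} covers all exponents. We do not determine the sharp order of $n$ for $\alpha\le1/12$, where oscillations at the scale $\e^2$ defeat our approximation of the continuous model itself. Nor do we treat the boundary case $n\asymp\e^{-\gamma}$ or give rates for $\Delta$.

\section{Proofs}
Throughout, $q=\sigma^{-2}$ and $S(x)=\int_0^xq$. The auxiliary model $\GG$ consists in observing
\begin{equation}\label{eq:X}
dX_v=b(X_v)\,dv+\e\,dB_v,\qquad X_0=0,\qquad b=f\circ S^{-1},
\end{equation}
until the time $V^*\in[K^{-2},K^2]$ at which $\int_0^{V^*}\sigma^2(S^{-1}(X_v))\,dv=1$. The plan is the following.
\begin{itemize}
\item Section \ref{s:red} reduces parts (i) to drifts bounded away from zero.
\item Section \ref{s:clock} gives a criterion for asymptotic equivalence with $\GG$.
\item Section \ref{s:Z} verifies it for $\PP$ and $\ZZ$, and Section \ref{s:Q} for a model close to $\QQ$.
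\item Section \ref{s:low} proves parts (ii) and the corollary.
\end{itemize}

The letters $c,C$ denote positive constants, and all estimates are uniform in $f$ and $\sigma$. We write $O_L(x)$, or $o_L(x)$, for a variable whose $L^m$ norm is $O(x)$, or $o(x)$, for every finite $m$. The stochastic exponential is denoted by $\Ex$. The labels (F1)--(F3) refer to the Appendix.

Let $\ut=h\lfloor t/h\rfloor$. The diffusion and the continuous time Euler scheme both have the form
\begin{equation}\label{eq:p}
dy_t=f(p_t)\,dt+\e\sigma(p_t)\,dW_t,
\end{equation}
with $p_t=y_t$ and $p_t=y_{\ut}$ respectively. By (F1), the second model is equivalent to $\ZZ$. If $z'=f(z)$ and $z_0=0$, Gronwall's lemma gives in both cases
\begin{equation}\label{eq:gron}
\sup_{t\le1}\big(|y_t-z_t|+|p_t-z_t|\big)=O_L(\e+h|f(0)|).
\end{equation}
Moreover, $f(z_t)$ lies between $e^{-M}f(0)$ and $e^Mf(0)$.

\subsection{Reduction to positive drifts}\label{s:red}
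The classes $\Sigma_\alpha$ decrease with $\alpha$, so in parts (i) we may assume $\alpha\le1/3$. In both theorems $h=o(\e)$. Put $\tau=\e^{2/3}$, so that $\e\sqrt\tau=\tau^2$.

\begin{prop}\label{prop:red}
It is enough to prove parts (i) for the parameter sets consisting of the $M$-Lipschitz functions such that
\begin{equation}\label{eq:class}
f_-\le f\le f_+,\qquad |f(0)-\theta_0|\le C\tau .
\end{equation}
Here $0<f_-<f_+$ and $C$ are arbitrary constants, and $\theta_0\in[f_-,f_+]$ is known and may vary with $(\e,n)$.
\end{prop}

\begin{proof}
By \eqref{eq:gron}, $\operatorname{arsinh}(y_1/\e)=\operatorname{arsinh}(f(0)/\e)+O_P(1)$. By Lemma \ref{lem:loc} and a passage to subsequences, it suffices to consider two kinds of parameter sets.

\emph{First case: $|f(0)|\le C\e$.} Divide the observations by $\e$. We obtain \eqref{eq:p} with noise level $1$, an $M$-Lipschitz drift with $|f(0)|\le C$, and a coefficient whose H\"older constant tends to $0$. Let $P_f$ be its law and $W^0=\int dy/\sigma(p)$. Then $W^0$ is a Brownian motion under $P_0$, and
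\[
L_f=\frac{dP_f}{dP_0}=\Ex\Big(\int\frac f\sigma(p)\,dW^0\Big)_1 .
\]
Under $P_f$ we have $\sup_t|p_t|=O_P(1)$ and $\sup_t|p_t-\sigma(0)W_t^0|=o_P(1)$. By (F2), the integrand can be replaced by $f(\sigma(0)W^0)/\sigma(0)$. By (F1), both $\PP$ and $\ZZ$ are therefore asymptotically equivalent to the diffusion model with constant coefficient $\sigma(0)$.

For the diffusion, define a function of the sample by
\[
\log\bar L_f=q(0)\int_0^1 f(y_{\ut})\,dy_t-\frac{q(0)}2\int_0^1f^2(y_{\ut})\,dt .
\]
Then $L_f-\bar L_f\to0$ in $P_0$-probability. The $L_f$ are uniformly integrable under $P_0$, because they are tight under $P_f$. Truncating $\bar L_f$, we see that the $L^1(P_0)$ distance from $L_f$ to the functions of the sample tends to $0$. Hence $\E_0|L_f-\E_0[L_f\mid\text{sample}]|\to0$, and $\Delta(\PP,\QQ)\to0$ by (F1).

\emph{Second case: $u\le\pm f(0)\le Cu$, with a known sign, $u\le1$ and $u/\e\to\infty$.} Divide the observations by $\pm u$. The new drift is $M$-Lipschitz with $1\le f(0)\le C$, and the new coefficient is in $\Sigma_\alpha$. The new noise level $\e/u\ge\e$ tends to $0$ and still satisfies the hypothesis on $n$; call it $\e$ again. By \eqref{eq:gron} and (F2), truncating $f$ at $f_-=e^{-M}/2$ and $f_+=2Ce^M$ changes the laws by $o(1)$ in total variation. Finally $y_t/t=f(0)+O_P(\tau)$ at a grid point $t\sim\tau$. A second application of Lemma \ref{lem:loc}, to the functional $f(0)/\tau$, gives \eqref{eq:class}.
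\end{proof}

We assume \eqref{eq:class} until the end of Section \ref{s:Q}.

\subsection{The information clock}\label{s:clock}
We first show that the terminal time of $\GG$ can be perturbed. In \cite{GL,Ma} the shorter path is prolonged with zero drift. With small noise, Girsanov's formula charges a multiple of $\e^{-2}$ per unit of time for this, so we prolong it with an estimated drift.

\begin{lemma}\label{lem:stop}
Let $(P'_f)$ be probabilities on a space with a filtration $(\B_v)$. Assume that $X$ solves \eqref{eq:X} under $P'_f$, and that the likelihood ratios on $\B_v$ are given by Girsanov's formula for $X$. Let $T\le C$ be a stopping time such that $X_T=S(z_1)+O_P(\e^{5/6})$. Then the restriction of $(P_f')$ to $\B_T$ is asymptotically equivalent to $\GG$.
\end{lemma}

\begin{proof}
Let $g=\sigma^2\circ S^{-1}$ and
\[
\psi(x)=\frac2{\e^2}\int_{-\infty}^xg(u)\exp\Big(-\frac2{\e^2}\int_u^xb\Big)du .
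\]
Then $|\psi|\le C$ and $\frac{\e^2}2\psi'+b\psi=g$. It\^o's formula gives $1=\int_0^{X_{V^*}}\psi+O_P(\e)$. Since $1/b$ is Lipschitz, integration by parts gives
\[
\int_0^x\Big(\frac gb-\psi\Big)=\frac{\e^2}2\int_0^x\frac{\psi'}b=O\big(\e^2(1+|x|)\big).
\]
Now $g/b\ge c$ and $\int_0^{S(z_1)}g/b=\int_0^{z_1}1/f=1$. Hence $X_{V^*}=S(z_1)+O_P(\e)$. As $b\ge f_-$, it follows that $T-V^*=O_P(\e^{5/6})$.

Let $T_-=T\wedge V^*$ and $T_+=T\vee V^*$. Let $\tilde\theta$ be the point of $[f_-,f_+]$ nearest to $(X_{T_-}-X_{(T_--\tau)\vee0})/\tau$. The modulus of continuity of $B$ shows that $b(X_v)-\tilde\theta=O_P(\tau|\log\e|^{1/2})$ uniformly on $[T_-,T_+]$. Thus
\[
\e^{-2}\int_{T_-}^{T_+}\big(b(X_v)-\tilde\theta\big)^2dv=O_P(\e^{1/6}|\log\e|).
\]
By (F2), replacing the drift by $\tilde\theta$ after $T_-$ changes $P_f'$ by $o(1)$ on $\B_{T_+}$. For the modified family, $\B_{T_-}$ is sufficient. The restrictions to $\B_T$ and $\B_{V^*}$ are thus asymptotically equivalent, and the latter is equivalent to $\GG$ by (F1).
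\end{proof}

Choose grid points $0=s_0<\dots<s_k=1$ with $s_{j+1}-s_j\sim\tau$ uniformly in $j$, and call $J_j=[s_j,s_{j+1}]$ the $j$th window. Given a process $p$, let $\theta_j$, for $j\ge1$, be the point of $[f_-,f_+]$ nearest to
\[
(p_{s_j}-p_{s_{j-1}})/(s_j-s_{j-1}).
\]
For $j\ge0$, put $\theta(t)=\theta_j$ on $(s_j,s_{j+1}]$.

Suppose that $y$ has drift $f(y_t)$ or $f(y_{\ut})$ and a diffusion coefficient bounded by $\e K$. The oscillation of its martingale part on $J_j$ is $\tau^2\chi_j$, with $\E e^{c\chi_j^2}\le C$. For $p_t=y_t$ or $p_t=y_{\ut}$, and with $\chi_{-1}=0$, we therefore have
\begin{equation}\label{eq:est}
\sup_{t\in J_j}|f(p_t)-\theta_j|\le C\tau(1+\chi_{j-1}+\chi_j).
\end{equation}

\begin{prop}\label{prop:comp}
Let $(\Omega,(\A_t)_{t\le1},P_*)$ carry a progressive process $p$ with $p_0=0$ and a continuous martingale $N$ with bracket $V$, none of which depends on $f$. Put
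\begin{equation}\label{eq:Pf}
P_f=\Ex\Big(\e^{-1}\int\big(f(p_t)-\theta(t)\big)\,dN_t\Big)_1\,P_* .
\end{equation}
Assume the following.
\begin{enumerate}[(a)]
\item $V_{s_{j+1}}-V_{s_j}\le C\tau$ for all $j$.
\item Under $P_*$, conditionally on $\A_{s_j}$, and uniformly in $j$ and in the past,
\[
R_j:=\sup_{t\in J_j}\big|\theta_j(V_t-V_{s_j})-S(p_t)+S(p_{s_j})\big|=o_L(\e).
\]
\item The law of $p$ under $P_f$ is within $o(1)$, in total variation, of the law of $(y_t)$ or $(y_{\ut})$ in one of the models \eqref{eq:p}.
\end{enumerate}
Then the experiment $(P_f)$ is asymptotically equivalent to $\GG$.
\end{prop}

\begin{proof}
\textbf{Step 1.} We transfer (b) to $P_f$. Let $\Gamma_j=1+|f(p_{s_j})-\theta_j|/\tau$, and let $\Omega_j$ be the event
\[
\sup_{t\in J_j}|p_t-p_{s_j}|\le2f_+\tau,\qquad p_{s_{j+1}}-p_{s_j}\ge f_-\tau/2 .
\]
By (c) and \eqref{eq:est}, $P_f(\bigcap_j\Omega_j)\to1$, and $k^{-1}\sum_je^{c\Gamma_j^2}=O_P(1)$ under $P_f$ for some $c>0$. Set
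\[
\zeta_j=R_j/\e+\sup_{t\in J_j}|N_t-N_{s_j}| .
\]
Under $P_*$ this is conditionally $o_L(1)$, by (a) and (b).

On $\Omega_j$, the factor of \eqref{eq:Pf} coming from $J_j$ is unchanged if its integrand is truncated at $C\tau\Gamma_j/\e$. The truncated integral has bracket at most $C\Gamma_j^2$. Its exponential therefore has conditional $L^{1+\beta}$ norm at most $e^{C\beta\Gamma_j^2}$. H\"older's inequality with a small fixed $\beta>0$ yields
\[
\E_f\big[\zeta_j^4\mathbf 1_{\Omega_j}\mid\A_{s_j}\big]\le o(1)\,e^{c\Gamma_j^2}.
\]
By Lenglart's inequality we obtain, under $P_f$,
\begin{equation}\label{eq:zeta}
k^{-1}\sum_j\zeta_j^4=o_P(1),\qquad\text{and hence}\qquad\e\max_j\zeta_j=o_P(\e^{5/6}).
\end{equation}

\textbf{Step 2.} We construct the corrected clock. Choose $C_0$ such that $\theta_j(V_{s_{j+1}}-V_{s_j})\le C_0\tau$. Starting from $Y_0=0$, define successively
\[
D_j=Y_{s_j}-S(p_{s_j}),\qquad
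\rho_j=\tfrac12\vee\Big(1-\frac{D_j}{C_0\tau}\Big)\wedge2,
\]
\[
dY_t=\rho_j\theta_j\,dV_t+\e\sqrt{\rho_j}\,dN_t\quad\text{on }J_j .
\]
These definitions do not involve $f$. For $t\in J_j$,
\begin{equation}\label{eq:track}
\big|Y_t-S(p_t)-D_j-(\rho_j-1)\theta_j(V_t-V_{s_j})\big|\le2\e\zeta_j .
\end{equation}
By Step 1, with probability tending to one, $\theta_j(V_{s_{j+1}}-V_{s_j})\ge c\tau$ for all $j$. On that event, as long as $|D_j|\le C_0\tau/2$, inequality \eqref{eq:track} gives
\[
|D_{j+1}|\le(1-c')|D_j|+2\e\zeta_j
\]
with $c'>0$. Since $D_0=0$ and $\e^{5/6}=o(\tau)$, induction and \eqref{eq:zeta} show that this holds for all $j$ with probability tending to one. Consequently
\begin{equation}\label{eq:D}
\max_j|D_j|=o_P(\e^{5/6}),\qquad k^{-1}\sum_j(D_j/\e)^4=o_P(1).
\end{equation}

\textbf{Step 3.} Write $\rho=\rho_j$ on $J_j$ and define
\[
P_f'=\Ex\Big(\e^{-1}\int\sqrt\rho\,\big(b(Y)-\theta\big)\,dN\Big)_1\,P_* .
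\]
Recall that $f(p)=b(S(p))$ and that $b$ is Lipschitz. On $\bigcap_j\Omega_j$,
\[
\e^{-2}\int_0^1\Big[\sqrt\rho\,\big(b(Y)-f(p)\big)+(\sqrt\rho-1)\big(f(p)-\theta\big)\Big]^2dV
\le\frac Ck\sum_j\Big(\zeta_j^2+\frac{D_j^2}{\e^2}\Gamma_j^2\Big).
\]
This is $o_P(1)$ by \eqref{eq:zeta}, \eqref{eq:D} and the Cauchy--Schwarz inequality. Hence $\|P_f-P_f'\|\to0$ by (F2).

Put $V'=\int\rho\,dV$. Under $P_f'$, the process $Y-\int b(Y)\,dV'$ is a martingale with bracket $\e^2V'$. Up to a factor free of $f$, the density of $P'_f$ is
\[
\exp\Big(\e^{-2}\int b(Y)\,dY-\tfrac12\e^{-2}\int b^2(Y)\,dV'\Big).
\]
Prolong $N$ to $[0,1+K^2]$ by an independent Brownian motion, with $\rho=1$ and $\theta=f_-$ after time $1$, and prolong $Y$ and $P_f'$ by the same formulas. Changing time by the inverse of $V'$ puts us in the setting of Lemma \ref{lem:stop}, with $T=V_1'$. Indeed, $X_T=S(p_1)+D_k=S(z_1)+O_P(\e^{5/6})$ by (c), \eqref{eq:gron} and \eqref{eq:D}. The lemma completes the proof.
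\end{proof}

\subsection{Proof of Theorem \ref{th:Z}(i)}\label{s:Z}
Condition (b) concerns a constant drift. In the next two lemmas, $\theta\in[f_-,f_+]$, $0<h\le\e$, $\nu h\le2\tau$, and
\[
Z_{i+1}=Z_i+h\theta+\e\sqrt h\,\sigma(Z_i)\xi_{i+1}
\]
starts from an arbitrary point. Let $G_v$ be convolution with $N(0,v)$, and set
\[
r=h+\e^2,\qquad
\eta=\e^{-1/3}r^{2\alpha}+\e^{-1/3}r^\alpha\min(1,r\e^{-4/3})+\e^{1/3}.
\]
Note that $\e\sqrt h\le r$.

\begin{lemma}\label{lem:av}
Suppose that $\|G_{\lambda^2}g\|_\infty\le C\,B(\lambda)$ for all $\lambda\ge0$, where
\[
B(\lambda)=r^2(r\vee\lambda)^{\alpha-2}+\e^2(r\vee\lambda)^{\alpha-1}.
\]
Then $\max_{l\le\nu}|h\sum_{i<l}g(Z_i)|=O_L(\e\eta)$.
\end{lemma}

\begin{proof}
For $m=1,2,4,\dots$ put $\lambda_m=\e\sqrt{mh}$ and $v_m(x)=\e^2h\sum_{l<m}\sigma^2(x+lh\theta)$. Define
\[
A_m(i)=(G_{v_m(Z_{i-m})}g)(Z_{i-m}+mh\theta)\quad\text{for }i\ge m,
\]
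and $A_m(i)=0$ for $i<m$. Let $A_{1/2}(i)=g(Z_i)$ and $d_m=A_{m/2}-A_m$. Then $g(Z_i)=\sum_{m\le2\nu}d_m(i)$ for $i<\nu$, and $|d_m(i)|\le CB(\lambda_m)$. We claim that, for $i\ge m$,
\begin{equation}\label{eq:cond}
\big|\E[d_m(i)\mid Z_0,\dots,Z_{i-m}]\big|\le C\lambda_m^\alpha B(\lambda_m).
\end{equation}

For $m=1$ the left side vanishes. For $m=2m'$, condition on $Z_{i-m}=x$ and put $x'=x+m'h\theta$. We have $Z_{i-m+l}-x-lh\theta=O_L(\lambda_m)$ for $l\le m'$. The H\"older condition then gives
\[
Z_{i-m'}=x'+\Xi+O_L(\lambda_m^{1+\alpha}),\qquad v_{m'}(Z_{i-m'})=v_{m'}(x')+O_L(\lambda_m^{2+\alpha}),
\]
where $\Xi=\e\sqrt h\sum_{l<m'}\sigma(x+lh\theta)\xi_{i-m+l+1}$ has law $N(0,v_{m'}(x))$. Without the two remainders, the mean of $A_{m'}(i)$ would be exactly $A_m(i)$, because $v_{m'}(x)+v_{m'}(x')=v_m(x)$. For $v\asymp\lambda_m^2$, the semigroup property gives
\[
\|\partial_xG_vg\|_\infty\le CB(\lambda_m)/\lambda_m,\qquad\|\partial_vG_vg\|_\infty\le CB(\lambda_m)/\lambda_m^2 .
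\]
This proves \eqref{eq:cond}.

After centering by the conditional means in \eqref{eq:cond}, the $d_m(i)$ with $i\ge m$ in one residue class modulo $m$ are martingale differences. Apply Burkholder's inequality to each of the $m$ classes, and bound the terms $i<m$ directly. As $h\sqrt{\nu m}\le C\e^{-2/3}\lambda_m$, the maximum in the statement is
\[
O_L\Big(\sum_{m\le2\nu}\big(\tau\lambda_m^\alpha+\e^{-2/3}\lambda_m\big)B(\lambda_m)\Big).
\]
The $\lambda_m$ form a geometric sequence bounded by $2\e^{4/3}$, and $\alpha\le1/3$. Therefore
\[
\sum_m\lambda_m^\alpha B(\lambda_m)\le Cr^{2\alpha},\qquad
\sum_m\lambda_mB(\lambda_m)\le Cr^\alpha\min(r,\e^{4/3})+C\e^2,
\]
which gives the result.
\end{proof}

\begin{lemma}\label{lem:R}
We have $\max_{l\le\nu}\big|\theta h\sum_{i<l}q(Z_i)-S(Z_l)+S(Z_0)\big|=O_L(\e\eta+r)$.
\end{lemma}

\begin{proof}
Let $\bar q=G_{r^2}q$ and $\bar S(x)=(G_{r^2}S)(x-h\theta/2)$. Then $\bar S=S+O(r)$, and the martingale part of $\bar S(Z_l)$ has maximum $O_L(\e^{4/3})$. By the heat equation,
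\[
\E[\bar S(Z_1)-\bar S(Z_0)\mid Z_0=x]=h\big(\theta q(x)+g_1(x)+g_2(x)\big),
\]
where
\begin{align*}
g_1(x)&=\theta\int_{-1/2}^{1/2}\bar q(x+uh\theta)\,du-\theta q(x),\\
g_2(x)&=\frac{\e^2\sigma^2(x)}2\int_0^1\big(G_{\e^2hu\sigma^2(x)}\bar q'\big)(x+h\theta/2)\,du .
\end{align*}
The first integral is the convolution of $q$ with a symmetric probability of variance $O(r^2)$. Hence $\|g_1\|_\infty\le Cr^\alpha$ and $\|G_{\lambda^2}g_1\|_\infty\le Cr^2\lambda^{\alpha-2}$, so Lemma \ref{lem:av} applies to $g_1$.

To treat $g_2$, introduce
\[
Q(x)=\int_0^1\big(G_{\e^2hu/\bar q(x)}\bar q\big)(x+h\theta/2)\,du\ \in[K^{-2},K^2].
\]
Both $Q$ and $\bar q$ are within $O(r^\alpha)$ of $q$. Also $\|\bar q^{(l)}\|_\infty\le Cr^{\alpha-l}$ for $l=1,2,3$, and $\e^2h\le r^2$. In the derivative of $Q$, differentiation of the index of $G$ thus contributes $O(r^{2\alpha-1})$. So does the replacement of $1/\bar q(x)$ by $\sigma^2(x)$ in the remaining term, which is itself $O(r^{\alpha-1})$. Therefore
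\[
g_2=\tfrac12\e^2(\log Q)'+O(\e^2r^{2\alpha-1}).
\]
The remainder is $O(r^{2\alpha})$ and contributes $O(\tau r^{2\alpha})=O(\e\eta)$ to the sum. Finally $\|(\log Q)'\|_\infty\le Cr^{\alpha-1}$, and $\log Q=\log q+O(r^\alpha)$ gives $\|G_{\lambda^2}(\log Q)'\|_\infty\le C\lambda^{\alpha-1}$ for $\lambda\ge r$. Lemma \ref{lem:av} thus applies to $\e^2(\log Q)'$ as well.
\end{proof}

For either model \eqref{eq:p}, let $P_*$ be the law of
\begin{equation}\label{eq:star}
dy_t=\theta(t)\,dt+\e\sigma(p_t)\,dW_t ,
\end{equation}
and take $N=\int\sqrt{q(p)}\,dW$. By Girsanov's theorem, \eqref{eq:Pf} is the law of \eqref{eq:p}. Conditions (a) and (c) are immediate.

For the Euler scheme, Lemma \ref{lem:R} gives $R_j=O_L(\e\eta+r)$. We have $\alpha>1/12$ and
\[
\gamma_Z(\alpha)=\max\Big\{1,\ \frac1{6\alpha},\ \min\Big(\frac1{3\alpha},\frac5{3(1+\alpha)}\Big)\Big\}.
\]
The hypothesis $n\e^{\gamma_Z(\alpha)}\to\infty$ therefore implies $\eta\to0$ and $r=o(\e)$, which is (b).

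For the diffusion, keep $\e$ and the window fixed and let the step in Lemma \ref{lem:R} tend to zero. The interpolated schemes converge in law to the diffusion, since the coefficients are bounded and continuous and the martingale problem is well posed \cite[Section 11.2]{SV}. Fatou's lemma gives the same bound with $r=\e^2$, that is,
\begin{equation}\label{eq:Rdiff}
\sup_{t\in J_j}\Big|\theta_j\int_{s_j}^tq(y_s)\,ds-S(y_t)+S(y_{s_j})\Big|
=O_L\big(\e(\e^{4\alpha-1/3}+\e^{1/3})\big)=o_L(\e).
\end{equation}
By Proposition \ref{prop:comp}, both $\ZZ$ and $\PP$ are asymptotically equivalent to $\GG$. For $\PP$ we have used only $\alpha>1/12$. \qed

\subsection{Proof of Theorem \ref{th:Q}(i)}\label{s:Q}
Put $\omega=r^\alpha$. The hypotheses give $h=o(\e)$ and $\omega^2=o(\e^{1/3})$. It remains to show that $\Delta(\QQ,\GG)\to0$.

Let $P_*$ be the law of the diffusion $dy=\theta(t)\,dt+\e\sigma(y)\,dW$, with its augmented canonical filtration. By uniqueness in law, all its martingales are continuous \cite[Theorem III.4.29]{JS}. Write $\E_i$ for conditional expectation given $\A_{t_i}$, and $\bar\E_i$ for conditional expectation given $\A_{t_i}$ and $y_{t_{i+1}}$. Estimates for step $i$ hold under $\E_i$, uniformly in the past.

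\textbf{Step 1.} We embed the score of the sample in a continuous martingale. Let $m_i$ and $w_i$ be the increments on $[t_i,t_{i+1}]$ of $\int\sqrt{q(y)}\,dW$ and of its bracket. The oscillation of $y$ over one step is $O_L(r)$, so
\[
w_i=hq(y_{t_i})+O_L(\omega h),\qquad
m_i=\e^{-1}q(y_{t_i})(y_{t_{i+1}}-y_{t_i}-h\theta)+O_L(\omega\sqrt h),
\]
where $\theta$ is the value of $\theta(t)$ on this step. Hence $\bar m_i=\bar\E_im_i$ satisfies $m_i-\bar m_i=O_L(\omega\sqrt h)$.

Let $\bar w_i$ be the bracket of the martingale $\E_*[\bar m_i\mid\A_t]$ over the step. The Burkholder--Davis--Gundy and Kunita--Watanabe inequalities give the first relation below, and orthogonality gives the second:
\begin{equation}\label{eq:pyth}
\bar w_i-w_i=O_L(\omega h),\qquad
\E_i(w_i-\bar w_i)=\E_i(m_i-\bar m_i)^2=O(\omega^2h).
\end{equation}
Stop this martingale if its bracket reaches $2K^2h$. Since $w_i\le K^2h$, this has probability $O(\omega^l)$ for every $l$. The increments of the stopped martingale and of its bracket are thus
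\[
\tilde m_i=\bar m_i+O_L(\e^2\sqrt h),\qquad\tilde w_i=\bar w_i+O_L(\e^2h).
\]
Concatenate the stopped martingales to form $N$, take $p_t=y_{\ut}$, and define $P_f$ by \eqref{eq:Pf}.

Condition (a) holds by construction. By \eqref{eq:pyth} and Burkholder's inequality, the maximal partial sum of the $\tilde w_i-w_i$ in a window is
\[
O_L\big(\tau\omega^2+\sqrt{h\tau\omega^2}\big)=o_L(\e).
\]
Also $\sup_{J_j}|y_t-p_t|=O_L(h+\tau^2)=o_L(\e)$. Thus (b) follows from \eqref{eq:Rdiff}.

\textbf{Step 2.} We compare $(P_f)$ with $\QQ$. Let $u_i=(f(y_{t_i})-\theta)/\e$ and
\[
\ell_i=\bar\E_i\,e^{u_im_i-u_i^2w_i/2},\qquad\tilde\ell_i=e^{u_i\tilde m_i-u_i^2\tilde w_i/2}.
\]
Then $P_f=(\prod_i\tilde\ell_i)P_*$. Put $\bar P_f=(\prod_i\ell_i)P_*$. By the Markov property, $\ell_i$ is a function of the sample, so the sample is sufficient for $(\bar P_f)$. Under $\bar P_f$ it has the same law as the sample of
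\[
dy_t=f(y_{\ut})\,dt+\e\sigma(y_t)\,dW_t .
\]
By (F2), this law is within $o(1)$ of the true one, the relevant bracket being $O_P(h^2/\e^2+h)$. So $(\bar P_f)$ is asymptotically equivalent to $\QQ$.

Let $e_i=|u_i|\sqrt h$. If $e_i\le1$, Taylor's formula and Step 1 give
\begin{align*}
\tilde\ell_i-\ell_i&=u_i(\tilde m_i-\bar m_i)+\tfrac12u_i^2\big(\tilde m_i^2-\tilde w_i-\bar\E_i(m_i^2-w_i)\big)+O_L(e_i^3)\\
&=O_L(\e^2e_i+\omega e_i^2+e_i^3),
\end{align*}
and $1/\ell_i=O_L(1)$ by Jensen's inequality. Hence
\[
\E_i\big(\tilde\ell_i^{1/2}-\ell_i^{1/2}\big)^2\le C(\e^4e_i^2+\omega^2e_i^4+e_i^6).
\]
This bound is trivial when $e_i>1$. Under $\bar P_f$ we have $u_i=O_L(\e^{-1/3})$, by \eqref{eq:est}. Thus (F3) gives
\[
\|P_f-\bar P_f\|^2\le C\Big(\e^{10/3}+\frac{\omega^2}{\e^{1/3}}\,\frac h\e+\frac{h^2}{\e^2}\Big)\to0 .
\]
This proves (c), and shows that $(P_f)$ is asymptotically equivalent to $\QQ$. Proposition \ref{prop:comp} now gives $\Delta(\QQ,\GG)\to0$. \qed

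\subsection{Proof of the negative results}\label{s:low}
We may pass to subsequences, so either $n\e\to0$ or $h=O(\e)$.

\textbf{Step 1. The case $n\e\to0$.} This is the usual aliasing argument. Take $\sigma\equiv1$, fix $m$, and define
\[
1/f_l(x)=1+l\sqrt{\e h}\,\sin(2\pi x/h),\qquad l=1,\dots,m .
\]
Then $\|f_l'\|_\infty\to0$, $f_l(t_i)=1$ and $z_{t_i}=t_i$. By (F2), the process $(y_t-z_t)/\e$ for the diffusion, and $(y_t-t)/\e$ for the Euler scheme, has a law within $o(1)$ of Wiener measure. In $\QQ$ and in $\ZZ$, the $m$ laws therefore merge in total variation.

In $\PP$ they are asymptotically mutually singular. Indeed $\sup_t|y_t-t|=o_P(h)$, so $\e^{-2}\int(f_l-f_{l'})^2(y_t)\,dt$ is of order $h/\e\to\infty$ for $l\ne l'$. Both distances thus have lower limit at least $1-1/m$, for every $m$.

From now on $h=O(\e)$. The exponent $\gamma$ in the hypothesis $n\e^\gamma\to0$ then lies in $(1,2)$. Hence $\e^2=o(h)$ and
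\begin{align}
\e^{-1/3}h^\alpha\big(h^\alpha+\min(1,h\e^{-4/3})\big)&\to\infty&&\text{in Theorem \ref{th:Z}},\label{eq:hypZ}\\
\e^{-1/3}h^{2\alpha}&\to\infty&&\text{in Theorem \ref{th:Q}}.\label{eq:hypQ}
\end{align}

\textbf{Step 2. A decision problem.} Fix an interval $\mathcal D\subset[0,1]$. Consider any $\sigma\in\Sigma_\alpha$ such that
\begin{equation}\label{eq:cos}
q(x)=1+a\cos\kappa x\quad\text{on }\mathcal D,\qquad a=c_0\kappa^{-\alpha}.
\end{equation}
Here $c_0$ is a small constant. The frequency $\kappa$ will be chosen below, with $\kappa\ge2\pi/h$ and $\kappa\e\sqrt h\to0$.

We now let $\nu=\lceil\e^{2/3}/h\rceil$ and $\tau=\nu h$, so that $1/\nu=O(\e^{1/3})$. We use the $k\asymp\e^{-2/3}$ windows $[j\tau,(j+1)\tau]$ contained in the middle half of $\mathcal D$. Fix a smooth $\phi\not\equiv0$ supported in $[1/4,3/4]$, with $|\phi'|\le1$ and $\int\phi=0$. Consider the drifts
\[
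f=1+\sum_j\vartheta_jg_j\in\F_M,\qquad g_j(x)=\tau\phi(x/\tau-j),\qquad\vartheta_j\in\{-1,0,1\}.
\]
Since $\int_0^x1/f=x+O(\tau^2)$, we have $z_t=t+O(\tau^2)$. By \eqref{eq:gron}, $\sup_t|y_t-t|\le\tau/8$ with probability tending to one. At a cost $o(1)$ in total variation, we may therefore modify the models as follows. During the $j$th window the drift is $1+\vartheta_jg_j$, and $q$ is given by the formula in \eqref{eq:cos} on all of $\R$. Outside the $k$ windows the drift is $1$.

In each of the three experiments the likelihood is now a product $\prod_jL_j(\vartheta_j)$, where $L_j(0)=1$ and $L_j$ depends only on the data in window $j$. Define
\[
I_j=-\log\big(L_j(1)L_j(-1)\big),\qquad U_j=\tfrac12\log\big(L_j(1)/L_j(-1)\big).
\]
Let $P_x$ be the law of window $j$ when it starts at $x$ and $\vartheta_j=0$. We only consider starting points with $|x-j\tau|\le\tau/8$, and estimates under $P_x$ are uniform in such $x$ and in $j$.

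\begin{lemma}\label{lem:bet}
Let $\M\in\{\PP,\QQ\}$ and $\M'\in\{\PP,\ZZ\}$. Let $I=O(1)$ and $\Lambda\to0$ be deterministic, with $\Lambda\e^{-1/3}\to\infty$. Assume that:
\begin{enumerate}[(1)]
\item in $\M$, $\E_x(I_j-I)_+=o(\Lambda)$;
\item in $\M'$, with probability tending to one, at least $ck$ windows start at a point $x$ for which $P_x(I_j\ge I+\Lambda)\ge c$.
\end{enumerate}
Then $\delta(\M,\M')\to1$.
\end{lemma}

\begin{proof}
Take the uniform prior on $\{-1,0,1\}^k$. For each $j$ the statistician either abstains and gains $0$, or chooses $u\in[-A,A]$. In the latter case the gain is $2$ if $\vartheta_j=0$, and $-e^{I/2\mp u}$ if $\vartheta_j=\pm1$.

Let $\Psi_j$ be the largest posterior expected gain for coordinate $j$. Given the past, the data of window $j$ have density $(1+L_j(1)+L_j(-1))/3$ with respect to $P_x$. Hence
\[
\E[\Psi_j\mid\text{past}]=\tfrac23\,\E_x\max_{|u|\le A}\big(1-e^{(I-I_j)/2}\cosh(U_j-u)\big)_+ .
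\]
In $\M$ this is $o(\Lambda)$. In $\M'$, the variable $U_j=\e^{-1}\int(g_j\sqrt q)(p_t)\,dW_t$ has a bounded second moment under $P_x$. For a large fixed $A$, the expression is thus at least $c\Lambda$ for the windows in (2).

The gains are bounded and the posterior is a product measure. For any decision rule, the total gain is therefore within $O_P(\sqrt k)$ of its posterior mean, uniformly over rules. Likewise $\sum_j\Psi_j$ is within $O_P(\sqrt k)$ of $\sum_j\E[\Psi_j\mid\text{past}]$. Now $\sqrt k=o(k\Lambda)$. For some $c'>0$, the probability of gaining at least $c'k\Lambda$ consequently tends to $1$ for the best rule in $\M'$, and to $0$ uniformly over the rules in $\M$. Take as loss the indicator of gaining less than this amount.
\end{proof}

\textbf{Step 3. The information in the path.} Shift time so that the window is $[0,\tau]$. Put $H=g_j^2/\e^2$ and $H_t=H(x+t)$. Then $|H|\le C/\tau$, $|H'|\le C/\tau^2$, $H_0=H_\tau=0$, and
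\[
I_*:=\int_0^\tau H_t\,dt=\tau^3\e^{-2}\int\phi^2\asymp1 .
\]
In $\PP$ and $\ZZ$ we have $I_j=\int_0^\tau(Hq)(p_t)\,dt$, and $p_t=x+t+O_L(h+\tau^2)$ under $P_x$. Hence
\begin{equation}\label{eq:Ij}
I_j=I_*+aF+O_L(\e^{1/3}),\qquad
F=\begin{cases}\int_0^\tau H_t\cos(\kappa y_t)\,dt&\text{in }\PP,\\[2pt]
h\sum_{i<\nu}H_{t_i}\cos(\kappa Z_i)&\text{in }\ZZ.\end{cases}
\end{equation}
In $\PP$, apply It\^o's formula to $H_te^{\mathrm i\kappa y_t}$ and use $\sigma^2=1+O(a)$. This gives
\[
\Big(1+\frac{\mathrm i\kappa\e^2}2\Big)\int_0^\tau H_te^{\mathrm i\kappa y_t}dt
=O\Big(\frac1{\kappa\tau}\Big)+O_L\Big(\frac\e{\sqrt\tau}\Big)+O(a\kappa\e^2).
\]
Since $\kappa\e^2\to0$, we conclude that
\begin{equation}\label{eq:IP}
I_j=I_*+O_L(\e^{1/3})+o(a^2)\qquad\text{in }\PP .
\end{equation}

\textbf{Step 4. The Euler scheme.} Assume \eqref{eq:hypZ}. We apply Lemma \ref{lem:bet} with $\M=\PP$, $\M'=\ZZ$ and $I=I_*$. By \eqref{eq:IP}, condition (1) holds whenever $\Lambda\ge ca^2$ and $\Lambda\e^{-1/3}\to\infty$. Let $\varphi_i=\kappa Z_i$ modulo $2\pi$. Along a subsequence, one of two cases occurs.

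\emph{Case $h\e^{-4/3}\to\infty$.} Take $\kappa=2\pi/h+\pi/(6\tau)$. Within a window, whatever the value of $\vartheta_j$, we have $\max_{i\le\nu}|Z_i-Z_0-ih|=O_P(\tau^2)$. As $\kappa\tau^2\to0$,
\[
\varphi_i=\varphi_0+\frac{\pi i}{6\nu}+o_P(1)\qquad\text{uniformly in }i\le\nu .
\]
Call a window good if its initial phase lies in $[-\pi/6,\pi/6]$. A group of twelve consecutive windows contains a good one with probability tending to one, uniformly over the groups. By Markov's inequality, at least $k/20$ windows are good with probability tending to one. In a good window, $\min_i\cos\varphi_i\ge1/3$ with $P_x$-probability tending to one. By \eqref{eq:Ij}, condition (2) holds with $\Lambda=aI_*/4$, and $\Lambda\e^{-1/3}\to\infty$ by \eqref{eq:hypZ}.

\emph{Case $h=O(\e^{4/3})$.} Take $\kappa=2\pi l/h$ with an integer $l\to\infty$, and put
\[
s=\kappa\e\sqrt h,\qquad\Theta=\nu s^2\asymp(l\e^{4/3}/h)^2\to\infty .
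\]
By \eqref{eq:hypZ}, we can let $l$ grow so slowly that $s\to0$ and $a(a+\Theta^{-1/2})\e^{-1/3}\to\infty$. Under $P_x$,
\[
\varphi_{i+1}=\varphi_i+s\sigma_i\xi_{i+1},\qquad\sigma_i^2=(1+a\cos\varphi_i)^{-1}.
\]
For $m=1,2$, consider the martingale differences
\[
d_i^{(m)}=\cos m\varphi_{i+1}-e^{-m^2s^2\sigma_i^2/2}\cos m\varphi_i
=-ms\sigma_i\sin(m\varphi_i)\,\xi_{i+1}+O_L(s^2).
\]
Let $(\mu_i)_{i<\nu}$ be deterministic weights whose maximum and total variation are $O(1/\nu)$. Sum by parts, and use
\[
\frac{1-e^{-m^2s^2\sigma_i^2/2}}{1-e^{-m^2s^2/2}}=1-a\cos\varphi_i+o(a).
\]
The result is
\begin{equation}\label{eq:parts}
\sum_i\mu_i(1-a\cos\varphi_i)\cos m\varphi_i
=\frac{\sum_i\mu_id_i^{(m)}}{1-e^{-m^2s^2/2}}+O(\Theta^{-1})+o(a).
\end{equation}
The martingale term is $O_P(\Theta^{-1/2})$. With $m=2$ we get $\sum_i\mu_i\cos2\varphi_i=o_P(1)$. In such weighted sums, $\cos^2\varphi_i$ and $\sin^2\varphi_i$ can thus be replaced by $1/2$.

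Apply this to $\mu_i=hH_{t_i}$ and to the weights $\nu\mu_i^2$. Equation \eqref{eq:parts} with $m=1$ becomes
\[
F=\tfrac12aI_*+o_P(a)+\Theta^{-1/2}\big(\Xi+o(1)\big),
\]
where $\Xi$ is a sum of martingale differences of size $O_L(\nu^{-1/2})$. The sum of their conditional variances is
\[
4\sum_i\nu\mu_i^2\sin^2\varphi_i+o(1)=2\int\phi^4+o_P(1).
\]
By the martingale central limit theorem, $P_x(\Xi\ge2)\ge c$. Hence (2) holds with $\Lambda=a(aI_*/4+\Theta^{-1/2})$.

In both cases $\delta(\PP,\ZZ)\to1$.

\textbf{Step 5. The sample.} Assume \eqref{eq:hypQ} and take $\kappa=2\pi/h$, so that $\e^{1/3}=o(a^2)$. Work under $P_x$. Let $m_i$ and $w_i\le C/\nu$ now be the increments over step $i$ of $\e^{-1}\int(g_j\sqrt q)(y)\,dW$ and of its bracket. Write $\bar\E_i$ and $\Var_i$ for the mean and variance given $(y_{t_i},y_{t_{i+1}})$. In $\QQ$,
\[
\log L_j(\vartheta)=\sum_i\log\bar\E_i\,e^{\vartheta m_i-\vartheta^2w_i/2}.
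\]
The fourth derivative of each summand is $O_L(\nu^{-2})$, uniformly for real $|\vartheta|\le1$. The odd terms of Taylor's formula cancel in $I_j$. Using \eqref{eq:IP} for $\sum_iw_i$, we get
\begin{equation}\label{eq:IQ}
I_j=\sum_i\big(\bar\E_iw_i-\Var_im_i\big)+O_L(\nu^{-1})=I_*-\sum_i\Var_im_i+o_L(a^2)\qquad\text{in }\QQ .
\end{equation}
Since $\sqrt{q(x)}=(1+a\cos\kappa x)\sigma(x)$,
\[
m_i=\frac{g_j(y_{t_i})}\e\Big(\frac{y_{t_{i+1}}-y_{t_i}-h}\e+a\zeta_i\Big)+O_L(\nu^{-3/2}),\qquad
\zeta_i=\int_{t_i}^{t_{i+1}}\cos(\kappa y)\sigma(y)\,dW .
\]
Consequently $\Var_im_i=a^2H(y_{t_i})\Var_i\zeta_i+o_L(a^2/\nu)$. We claim that, for some $c_1>0$,
\begin{equation}\label{eq:miss}
\E[\Var_i\zeta_i\mid y_{t_i}]\ge c_1h .
\end{equation}

Consider a step $[0,h]$ starting at an arbitrary $x'$, and put $\beta_t=\e^{-1}\int_{x'+t}^{y_t}\sqrt q$. Then $y_h$ is a function of $\beta_h$, and $\beta_t=O_L(\sqrt h)$. By It\^o's formula, $d\beta_t=dW_t+\psi_t\,dt$ with $|\psi_t|\le Ca\kappa(|\beta_t|+\e)$. Thus $\int_0^h\psi_t^2dt=O_L(a^2)$, and by (F2) the law of $\beta$ is within $o(1)$ of Wiener measure. Moreover, $\kappa\e\sqrt h\to0$ gives
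\[
\zeta_0=\int_0^h\cos(\kappa(x'+t))\,d\beta_t+o_P(\sqrt h).
\]
The cosine runs over a full period. Under Wiener measure, the last integral is therefore $N(0,h/2)$ and independent of $\beta_h$. It follows that $\zeta_0$ differs from any given function of $y_h$ by at least $\sqrt h/2$ with probability at least $c$. This proves \eqref{eq:miss}.

The sum $\sum_iH(y_{t_i})\Var_i\zeta_i$ differs from its compensator by $O_L(\nu^{-1/2})$, and $h\sum_iH(y_{t_i})=I_*+o_L(1)$. So \eqref{eq:IQ} and \eqref{eq:miss} yield
\[
I_j\le I_*(1-c_1a^2)+o_L(a^2)\qquad\text{in }\QQ .
\]
In view of \eqref{eq:IP}, Lemma \ref{lem:bet} applies with $\M=\QQ$, $\M'=\PP$, $I=I_*(1-c_1a^2)$ and $\Lambda=c_1a^2I_*/2$. Thus $\delta(\QQ,\PP)\to1$.

\textbf{Step 6. A single coefficient.} For each fixed $\mathcal D$, the convergence in Steps 4 and 5 is uniform over the $\sigma\in\Sigma_\alpha$ satisfying \eqref{eq:cos}. Let $\mathcal D_l=[4^{-l},2\cdot4^{-l}]$ for $l\ge1$. Choose successive terms $(\e_l,n_l)$ of our sequence such that the deficiency is at least $1-1/l$ whenever \eqref{eq:cos} holds on $\mathcal D_l$, and such that $2\pi/\kappa_l\le4^{-l-1}$.

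Extend each $\mathcal D_l$ to the nearest zeros of $\cos\kappa_lx$. The extended intervals are disjoint. Set $q=1+a_l\cos\kappa_lx$ on the $l$th of them and $q=1$ elsewhere. Then $|q-1|\le c_0$, and the $\alpha$-H\"older constant of $q$ is at most $4c_0$. For small $c_0$ we have $\sigma=q^{-1/2}\in\Sigma_\alpha$. This proves part (ii) of both theorems. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
The positive assertions follow from parts (i) and the triangle inequality. For the negative ones, the inclusions between the classes allow us to assume $\alpha>1/12$. Take $n\sim\e^{-\gamma}$, with $1<\gamma<\gamma_Z(\alpha)$ if $\alpha<1/3$, or with $1<\gamma<\gamma_Q(\alpha)$ if $\alpha<1/6$. Parts (ii) settle $\Delta(\PP,\ZZ)$ and $\Delta(\PP,\QQ)$. Finally, Steps 4 and 6 give $\limsup\delta(\PP,\ZZ)=1$, and $\delta(\QQ,\ZZ)\ge\delta(\PP,\ZZ)$ because the sample is a function of the path.
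\end{proof}

\appendix
\section{Background on Le Cam's theory}
Let $\|P-P'\|=\sup_A|P(A)-P'(A)|$. For two experiments $\M=(P_f)$ and $\M'=(P_f')$ with the same parameter set, put
\[
\delta(\M,\M')=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-P_f'\|,\qquad
\Delta(\M,\M')=\delta(\M,\M')\vee\delta(\M',\M),
\]
the infimum being over randomizations. For a loss with values in $[0,1]$, the Bayes risk in $\M$ exceeds that in $\M'$ by at most $\delta(\M,\M')$; see \cite{LC}. We use three standard facts.
\begin{itemize}
\item[(F1)] In a dominated experiment, if the likelihood ratios are functions of a statistic, then the experiment is at distance $0$ from its image under that statistic \cite{LC}.
\item[(F2)] Let $P'=\Ex(A)_\infty P$ be a probability, where $A$ is a continuous local martingale under $P$. If $\langle A\rangle_\infty\to0$ in $P$-probability, then $\|P-P'\|\to0$. If $\langle A\rangle_\infty\to\infty$, then $\|P-P'\|\to1$. Both follow from $\|P-P'\|=\E(1-\Ex(A)_\infty)_+$.
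\item[(F3)] Let $P=(\prod_i\ell_i)P_*$ and $P'=(\prod_i\ell_i')P_*$, where $\ell_i,\ell_i'$ are one-step conditional densities for a discrete filtration. With $\E_i$ the $P_*$-expectation given the past,
\[
\|P-P'\|^2\le C\,\E_P\sum_i\E_i\big(\sqrt{\ell_i}-\sqrt{\ell_i'}\big)^2
\]
for an absolute constant $C$ \cite[Theorem V.4.21]{JS}.
\end{itemize}
The following form of the localization principle needs no splitting of the data.

\begin{lemma}\label{lem:loc}
Let $\iota$ be a real functional of the parameter, possibly varying along the sequence. Suppose that each of $\M$ and $\M'$ admits an estimator $\hat\iota=\iota(f)+O_P(1)$, uniformly in $f$. Suppose also that, for every fixed $m$, their restrictions to $\{f:\iota(f)\in J\}$ are asymptotically equivalent, uniformly over intervals $J$ of length $m$. Then $\Delta(\M,\M')\to0$.
\end{lemma}

\begin{proof}
Draw $U$ uniformly from $\{0,\dots,m-1\}$, independently of the data, and cut $\R$ at the points of $U+m\mathbb Z$. For each cell choose a nearly optimal randomization between the restricted experiments. Apply the one attached to the cell containing $\hat\iota$. This is the cell containing $\iota(f)$, except with probability at most
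\[
\E_f\min\{1,(1+|\hat\iota-\iota(f)|)/m\}.
\]
Given $U$, the cell containing $\iota(f)$ does not depend on the data. The deficiency is therefore at most the supremum over $f$ of this expectation, plus $o(1)$. Let $m\to\infty$, and argue in the same way in the other direction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ba} M. T. Barlow. One dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc.} 26 (1982), 335--347.
\bibitem{BZ} L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26 (1998), 279--287.
\bibitem{BDG} O. Butkovsky, K. Dareiotis and M. Gerencs\'er. Approximation of SDEs: a stochastic sewing approach. \emph{Probab. Theory Related Fields} 181 (2021), 975--1034.
\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for scalar ergodic diffusions. \emph{Probab. Theory Related Fields} 134 (2006), 248--282.
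\bibitem{GL} V. Genon-Catalot and C. Lar\'edo. Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. \emph{Ann. Statist.} 42 (2014), 1145--1165.
\bibitem{GLN} V. Genon-Catalot, C. Lar\'edo and M. Nussbaum. Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift. \emph{Ann. Statist.} 30 (2002), 731--753.
\bibitem{GN} I. Grama and M. H. Neumann. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34 (2006), 1701--1732.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{KM} V. Konakov and S. Menozzi. Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. \emph{Electron. J. Probab.} 22 (2017).
\bibitem{Le} K. L\^e. A stochastic sewing lemma and applications. \emph{Electron. J. Probab.} 25 (2020).
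\bibitem{LC} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{Mam} E. Mammen. The statistical information contained in additional observations. \emph{Ann. Statist.} 14 (1986), 665--678.
\bibitem{Ma} E. Mariucci. Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. arXiv:1411.3684 (2014).
\bibitem{MN} G. Milstein and M. Nussbaum. Diffusion approximation for nonparametric autoregression. \emph{Probab. Theory Related Fields} 112 (1998), 535--543.
\bibitem{Nu} M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24 (1996), 2399--2430.
\bibitem{RS} K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1 (2018), 101--170.
\bibitem{Re} M. Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39 (2011), 772--802.
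\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}
\end{document}
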